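# The price of unknown resistances in influence maximization with passive viewers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kahr, Leitner and Ljubić add passive viewers to influence maximization and measure a campaign by its organic reach, total impressions, or logit patronage. The patronage depends on resistances that they could not observe, but their experiments indicate that a seed set chosen for one metric also serves the others. We determine how far this finding can be turned into a guarantee. Suppose that indegrees are at most $\Delta$ and all nodes share one unknown resistance, so that reach and impressions are the two limit cases. The best fixed seed set then loses a factor of order $\sqrt\Delta$ in the worst case. For the expected value of the best lottery over seed sets, the worst-case factor lies between $\frac{\ln\Delta}{2\pi}+0.99$ and $\frac{\ln\Delta}{2\pi}+1.47$. The constant $1/(2\pi)$ can be approached in randomized polynomial time. Without forwarding, the factor is $(1+o(1))\ln\Delta/\ln\ln\Delta$. Suppose instead that utilities depend linearly on $d$ unknown logit coefficients and each utility is known up to an interval of length $L\ge d$. The worst-case factor for lotteries is then $(\Theta(L/d))^{(d+1)/2}$, roughly the square root of the bound obtained by discretizing the coefficients.

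**Keywords:** Influence maximization, multinomial logit, simultaneous approximation, worst-case bounds

## 1 Introduction

The influence maximization problem (IMP) of Kempe et al. [10] asks for $k$ seed nodes that activate as many network participants as possible. Kahr et al. [8] point out that most users see content without forwarding it. They introduce three variants that account for such users: maximizing the organic reach (`O`), the total impressions (`T`), and the patronage (`R`). The last one uses a multinomial logit (MNL) model in which every node has a *resistance*.

Uncertain data in IMPs have mainly been studied for arc probabilities. Chen et al. [3] and He and Kempe [7] compare one seed set with the optimum of every possible model, and we use the same criterion. Kalimeris et al. [9] let the arc probabilities depend on $d$ unknown coefficients and compute a lottery by covering the coefficient space with a net. Their benchmark is the max-min value.

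Outside IMPs, Goel and Meyerson [5] obtain logarithmic guarantees that hold for many concave objectives at once; see Gupta et al. [6] for recent work. A standard technique in these areas is to discretize the family of objectives and combine the individual optima. In our two settings it gives the factors $O(\log\Delta)$ and $(O(L/d))^d$. We are not aware of better upper bounds, or of any lower bounds, for the patronage.

### 1.1 Motivation for our questions

**Transfer between metrics.** In the cross-evaluation of [8, Section 7.5], a seed set computed for one of `O`, `T` and `R` performs well for the other two. A theorem of this kind would relieve the decision maker from choosing a metric. We ask for the strongest such theorem.

**Unobserved resistances.** The resistances in [8, Section 7.1] had to be generated artificially. That article suggests estimating them from demographic or similar attributes, but the weights of these attributes for a new campaign are uncertain. We ask what this uncertainty costs.

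### 1.2 Scientific contribution and outline

Our lower bounds are explicit networks and hold regardless of computing time. The results are the following:

- For a common unknown resistance, some seed set always loses at most $\sqrt\Delta$. This is tight when $\Delta$ is a square (Theorem 2).
- For lotteries in the same setting, we determine the worst-case loss $\frac{\ln\Delta}{2\pi}+O(1)$ to within an additive $0.48$ (Theorem 3). The leading term is needed for every budget, even with two-hop cascades and fixed positive probabilities shared by all arcs.
- Without forwarding, that loss drops to $(1+o(1))\ln\Delta/\ln\ln\Delta$ (Theorem 5).
- For $d$ unknown coefficients and utility range $L\ge d$, the worst-case loss of lotteries is $(\Theta(L/d))^{(d+1)/2}$, with absolute constants (Theorem 6).
- For a common resistance and fixed $\varepsilon>0$, a randomized polynomial-time algorithm has loss at most $(1+\varepsilon)\frac{\ln\Delta}{2\pi}+O(\varepsilon^{-2})$ (Theorem 8).

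Section 2 defines the problem; Section 3 gives the duality behind the bounds; Sections 4 and 5 treat the two settings; Section 6 covers the algorithm; Section 7 concludes. All proofs are in Appendix A.

## 2 Problem definition

### 2.1 Propagation model and objective functions

We use the model of [8]. An instance has a simple directed graph $G=(V,A)$, a budget $k\ge1$, and probabilities $0\le p^{\rm f}_{ij}\le p^{\rm v}_{ij}\le1$ for $(i,j)\in A$. We assume that some $p^{\rm v}_{ij}$ is positive.

In a random scenario, each arc is independently an *activation arc* with probability $p^{\rm f}_{ij}$, a *viewing arc* with probability $p^{\rm v}_{ij}-p^{\rm f}_{ij}$, and absent otherwise. Arcs of the first two kinds are *live*. A node is *active* if it can be reached from the seed set $S$ along activation arcs. The number of impressions $\nu_j(S)$ counts the live arcs from active nodes to $j$. For $|S|\le k$, the metrics are

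$$\sigma_{\tt O}(S)=\mathbb E\sum_{j\notin S}\min\{1,\nu_j(S)\},\qquad \sigma_{\tt T}(S)=\mathbb E\sum_{j\notin S}\nu_j(S),\qquad \sigma_{\tt R}(S)=\mathbb E\sum_{j\notin S}\frac{b_j\nu_j(S)}{b_j\nu_j(S)+r_j}.$$

Here $\ln b_j$ is the utility of one view and $\ln r_j$ the utility of staying resistant.

### 2.2 Unknown resistances

**Common resistance.** All ratios $r_j/b_j$ equal an unknown number $r$, and indegrees are at most $\Delta\ge2$. We scale the patronage by $1+r$ and write

$$\sigma_r(S)=\mathbb E\sum_{j\notin S}\phi_r(\nu_j(S)),\qquad \phi_r(\nu)=\frac{(1+r)\nu}{\nu+r}=\frac{\nu}{1+\frac{\nu-1}{1+r}},\qquad\phi_r(0)=0.$$

We allow $r\in[0,\infty]$, so that $\sigma_0=\sigma_{\tt O}$ and $\sigma_\infty=\sigma_{\tt T}$. For $r\le r'$ the ratio $\phi_{r'}(\nu)/\phi_r(\nu)$ is non-decreasing in $\nu$. Hence

$$1\le\frac{\phi_{r'}(\nu)}{\phi_r(\nu)}\le\frac{\phi_{r'}(\Delta)}{\phi_r(\Delta)}\qquad(1\le\nu\le\Delta).\tag{1}$$

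**Unknown logit coefficients.** Node $j$ has a known baseline $a_j\in\mathbb R$ and known attributes $x_j\in\mathbb R^d$, and

$$\ln b_j-\ln r_j=a_j+x_j^\top\theta$$

for an unknown $\theta$ in a known set $\Theta\subseteq\mathbb R^d$. The resulting patronage is $\sigma_\theta$. The instance has *range* $L$ if $|x_j^\top(\theta-\theta')|\le L$ for all $j\in V$ and $\theta,\theta'\in\Theta$. Degrees are unrestricted in this setting.

### 2.3 Loss and price

Both settings give a family $(\sigma_\theta)_{\theta\in\Theta}$, with $\Theta=[0,\infty]$ in the first. Let $\sigma^*_\theta=\max_{|S|\le k}\sigma_\theta(S)>0$. A *lottery* is a random seed set $S$ that always satisfies $|S|\le k$. Its *loss* is

$$\sup_{\theta\in\Theta}\frac{\sigma_\theta^*}{\mathbb E\,\sigma_\theta(S)}.$$

The *price* of an instance is the infimum of the loss over all lotteries. It does not change if each $\sigma_\theta$ is multiplied by a positive number depending on $\theta$. We denote the supremum of the price over all instances by $P(\Delta)$ in the first setting and by $P(d,L)$ in the second.

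## 3 Bounds on the price based on duality

Integrating the definition of the loss against a measure $\mu$ on $\Theta$ gives

$$\text{price}\ \ge\ \frac{\int\sigma^*_\theta\,d\mu}{\max_{|S|\le k}\int\sigma_\theta(S)\,d\mu}.\tag{2}$$

For upper bounds, we write the objective as

$$\sigma_\theta(S)=\sum_{t\in\mathcal T}w_t(S)\,\psi_t(\theta),\qquad w_t\ge0,\quad\psi_t>0,\quad\mathcal T\text{ finite}.\tag{3}$$

In the first setting, a *type* $t$ is an impression count $\nu\in\{1,\dots,\Delta\}$, and $\psi_\nu(r)=\phi_r(\nu)$. In the second, it is a pair $(j,\nu)$ with $\nu\ge1$, and

$$\psi_t(\theta)=\Lambda(\ln\nu+a_j+x_j^\top\theta),\qquad\Lambda(z)=\frac1{1+e^{-z}}.$$

In both, $w_t(S)$ is the expected number of non-seed nodes of type $t$.

A *prior* $\mu$ consists of finitely many points $\theta_i\in\Theta$ with weights $\mu_i>0$ that sum to one. Define

$$Z_t=\sum_h\mu_h\psi_t(\theta_h),\qquad D_i=\min_{t\in\mathcal T}\frac{Z_t}{\psi_t(\theta_i)},\qquad\Gamma(\mu)=\sum_i\frac{\mu_i}{D_i}.$$

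The number $\Gamma(\mu)$ is the *total sensitivity*, introduced by Langberg and Schulman [12] for the approximation of integrals.

**Lemma 1.** *Let (3) hold on a finite family of sets, with $w$ not identically zero. If $\Gamma(\mu)\le C$ for every prior, then some lottery over the family satisfies $\mathbb E\,\sigma_\theta(S)\ge\max_{S'}\sigma_\theta(S')/C$ for all $\theta\in\Theta$, where $S'$ ranges over the family.*

## 4 A common resistance

### 4.1 Fixed seed sets

**Theorem 2.** *A seed set that is optimal for $r=\sqrt\Delta$ has loss at most $\sqrt\Delta$. If $\Delta$ is a square and $k\ge\Delta$, there is an instance without forwarding in which every seed set loses a factor of at least $\sqrt\Delta$ for `O` or for `T`.*

The example uses the rule of [8] that seed nodes do not count as viewers. A larger budget therefore does not help.

### 4.2 Lotteries

**Theorem 3.** *For every $\Delta\ge2$,*

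$$\frac{\ln\Delta}{2\pi}+0.99\ \le\ P(\Delta)\ \le\ \frac{\ln\Delta}{2\pi}+1.47.$$

*The lower bound holds for every $k$, on acyclic graphs whose directed paths have at most two arcs. If all arcs must have $p^{\rm f}_{ij}=q$ and $p^{\rm v}_{ij}=p$, where $0<q\le p\le1$ and $pq\Delta\ge2$, then such graphs still have price at least $\frac1{2\pi}\ln(pq\Delta/2)$ in the worst case.*

For $\Delta=10^4$, the worst-case loss is thus $100$ for fixed seed sets and between $2.45$ and $2.94$ for lotteries. The upper bound follows from Lemma 1 and the next result.

**Lemma 4.** *Let $0\le r'\le r''\le\infty$ and $\chi=\phi_{r''}(\Delta)/\phi_{r'}(\Delta)$. Every prior on $[r',r'']$ satisfies $\Gamma(\mu)\le\frac{\ln\chi}{2\pi}+1.47$.*

The proof writes $\Gamma(\mu)$ as the trace of a stochastic matrix. It then replaces opposite entries by their geometric mean, a classical device for non-negative matrices (cf. Kingman [11]). This removes the prior and leaves a cross-ratio, which can be compared with the kernel $1/\cosh(t/2)$. The constant $2\pi$ is the integral of this kernel.

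*Remark 1.* Suppose that the ratios $r_j/b_j$ are unobserved random variables, independent of the scenario, with the same unknown distribution. The expected patronage is then a non-negative mixture of the functions $\sigma_r$. The lottery of Theorem 3 keeps its guarantee for all such distributions at once.

### 4.3 Networks without forwarding

Cascades in [8, Section 7.6] are short, and one forwarding step suffices for the lower bound of Theorem 3. That step is necessary. Let $P_0(\Delta)$ be the supremum of the price over instances in which all $p^{\rm f}_{ij}$ are zero.

**Theorem 5.** *As $\Delta\to\infty$, $P_0(\Delta)=(1+o(1))\ln\Delta/\ln\ln\Delta$. The lower bound uses a budget that grows with $\Delta$.*

Without forwarding, dropping seeds at random removes a viewer's impressions one by one, so the remaining ones become more valuable. With forwarding, all impressions of a viewer may come from one seed and disappear together.

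## 5 Unknown logit coefficients

**Theorem 6.** *There are absolute constants $c,C>0$ such that for all $L\ge d\ge1$,*

$$\Big(\frac{cL}{d}\Big)^{(d+1)/2}\le P(d,L)\le\Big(\frac{CL}{d}\Big)^{(d+1)/2}.$$

*The lower bound holds for every $k$, on disjoint unions of stars with any common positive viewing probability.*

The upper bound is an existence statement. Its exponent has two sources. The numbers $D_i$ fall into $O(L)$ geometric classes, and within a class only coefficient vectors in convex position can conflict. This resembles the cap coverings of Bárány and Larman [1]. Convex position is controlled by the following lemma.

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Let $L\ge d$, and let $\theta_i,y_i\in\mathbb R^d$, $i=1,\dots,\alpha$, satisfy $d<y_i^\top(\theta_i-\theta_h)\le L$ whenever $h\ne i$. Then $\alpha\le C_0^d(3L/d)^{(d-1)/2}$.*

We derive it from a theorem of Naszódi et al. [13], whose exponent goes back to Dudley [4] and Bronshtein and Ivanov [2]:

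> There is an absolute constant $C_0\ge2$ such that, for every convex body $H\subset\mathbb R^d$ with center of mass at the origin and every $\epsilon\in(0,\frac12)$, some polytope $\Pi$ with at most $C_0^d\epsilon^{-(d-1)/2}$ vertices satisfies $(1-\epsilon)H\subseteq\Pi\subseteq H$.

*Remark 2.* The proof shows that $(\Theta(L/d))^{(d+1)/2}$ is also the worst-case total sensitivity of a finite family of logistic functions whose affine arguments vary by at most $L\ge d$. Tolochinsky et al. [16] bound sensitivities for sigmoid losses with an added regularization term.

## 6 A polynomial-time algorithm

The lottery of Theorem 3 competes with the exact optima of NP-hard problems [8, Theorem 4]. This hardness does not affect the leading constant.

**Theorem 8.** *Fix $\varepsilon\in(0,1)$. For a common resistance and rational probabilities, there is a randomized polynomial-time algorithm whose output is a lottery with loss at most $(1+\varepsilon)\frac{\ln\Delta}{2\pi}+O(\varepsilon^{-2})$.*

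For large $k$, the algorithm spends only a small part of the budget on each resistance level. On such a part, the greedy method of Nemhauser et al. [14] collects almost the proportional share of the optimum.

## 7 Conclusions

The transfer between reach, impressions and patronage observed in [8] can fail by a factor of order $\sqrt\Delta$ for every seed set. Under a common resistance, randomization reduces the worst-case factor to $\frac{\ln\Delta}{2\pi}+O(1)$, and no method does better. Unknown weights of node attributes are more costly: for fixed $d$, the factor grows like $L^{(d+1)/2}$. We have not determined the leading constant in this last bound.

## References

[1] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

[2] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853, 1975.

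[3] W. Chen, T. Lin, Z. Tan, M. Zhao, and X. Zhou. Robust influence maximization. In *Proceedings of KDD*, 2016.

[4] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[5] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44:301–323, 2006.

[6] S. Gupta, J. Moondra, and M. Singh. Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.

[7] X. He and D. Kempe. Robust influence maximization. In *Proceedings of KDD*, 2016.

[8] M. Kahr, M. Leitner, and I. Ljubić. The impact of passive social media viewers in influence maximization. *INFORMS Journal on Computing*, 2024. Numbering refers to the version of February 2, 2024.

[9] D. Kalimeris, G. Kaplun, and Y. Singer. Robust influence maximization for hyperparametric models. In *Proceedings of ICML*, 2019.

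[10] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *Proceedings of KDD*, pages 137–146, 2003.

[11] J. F. C. Kingman. A convexity property of positive matrices. *Quarterly Journal of Mathematics*, 12:283–284, 1961.

[12] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *Proceedings of SODA*, 2010.

[13] M. Naszódi, F. Nazarov, and D. Ryabogin. Fine approximation of convex bodies by polytopes. *American Journal of Mathematics*, 142, 2020. arXiv:1705.01867.

[14] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions. *Mathematical Programming*, 14:265–294, 1978.

[15] H. T. Nguyen, T. P. Nguyen, T. N. Vu, and T. N. Dinh. Outward influence and cascade size estimation in billion-scale networks. In *Proceedings of SIGMETRICS*, 2017.

[16] E. Tolochinsky, I. Jubran, and D. Feldman. Generic coreset for scalable learning of monotonic kernels: Logistic regression, sigmoid and more. arXiv:1802.07382.

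## A Proofs

The following estimate is used twice. Let $X=\sum_iX_i$ be a sum of indicator variables with $\mathbb E[X-1\mid X_i=1]\le z$ for all $i$. Jensen's inequality gives

$$\mathbb E\,\phi_r(X)=\sum_i\Pr[X_i=1]\;\mathbb E\bigg[\frac1{1+\frac{X-1}{1+r}}\ \bigg|\ X_i=1\bigg]\ge\frac{\mathbb EX}{1+\frac z{1+r}}.\tag{4}$$

### Proof of Lemma 1

Maxima are taken over the given family. The lotteries form a compact set and each $\theta$ imposes a closed condition, so we may assume that $\Theta$ is finite. By the minimax theorem, it suffices to find, for each distribution $(\lambda_i)$ on $\Theta$, a set $S$ with

$$\sum_i\lambda_i\,\sigma_{\theta_i}(S)/\sigma^*_{\theta_i}\ge1/C.$$

Take the prior with $\mu_i$ proportional to $\lambda_i/\sigma^*_{\theta_i}$ on the support of $\lambda$, and put

$$F=\max_S\sum_h\mu_h\sigma_{\theta_h}(S)=\max_S\sum_tw_t(S)Z_t.$$

Since $\psi_t(\theta_i)\le Z_t/D_i$ for all $t$, we have $\sigma^*_{\theta_i}\le F/D_i$. Thus $\sum_i\mu_i\sigma^*_{\theta_i}\le\Gamma(\mu)F\le CF$, which is the required inequality. ∎

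### Proof of Theorem 2

Let $s=\sqrt\Delta$. Then $\phi_0(\Delta)=1$, $\phi_s(\Delta)=s$ and $\phi_\infty(\Delta)=s^2$. By (1), $\sigma_s\le\sigma_r\le s\sigma_s$ for $r\ge s$, and $\sigma_s/s\le\sigma_r\le\sigma_s$ for $r\le s$. This proves the first claim.

For the second, take a hub with $\Delta$ in-neighbors and $s$ further nodes as out-neighbors. All arcs have $p^{\rm f}=0$ and $p^{\rm v}=1$. Seeding the in-neighbors gives $\Delta$ impressions, and seeding the hub gives reach $s$. A seed set that contains the hub has at most $s$ impressions. Any other seed set has reach at most one. ∎

### Proof of Lemma 4

**Step 1: change of coordinates.** We have

$$\frac1{\phi_r(\nu)}=\frac1\nu+\frac1{1+r}-\frac1\nu\cdot\frac1{1+r},$$

which is affine in each of $1/\nu$ and $1/(1+r)$. Hence $1/\phi_r(\nu)=\alpha(\nu)^\top J\beta(r)$ for probability vectors $\alpha(\nu),\beta(r)\in\mathbb R^2$, where

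$$J=\begin{pmatrix}1&1\\1/\phi_{r'}(\Delta)&1/\phi_{r''}(\Delta)\end{pmatrix}$$

contains the four corner values. Its cross-ratio $J_{12}J_{21}/(J_{11}J_{22})$ equals $\chi\ge1$.

Choose $Q\ge1$ with $(1+Q)^2=4\chi Q$, and note that $Q\le4\chi$. With $(q_1,q_2)=(1,Q)$, the matrix $(q_m+q_n)_{m,n}$ also has cross-ratio $\chi$. Two positive $2\times2$ matrices with equal cross-ratios differ by positive row and column factors. Absorbing these factors into $\alpha$ and $\beta$ and normalizing gives

$$\phi_r(\nu)=\frac{F_1(\nu)F_2(r)}{u(\nu)+v(r)}.\tag{5}$$

Here $F_1,F_2>0$, and $u(\nu),v(r)\in[1,Q]$ are weighted means of $q_1$ and $q_2$.

**Step 2: symmetrization.** Let the prior have points $r_i$, let type $\nu_i$ attain $D_i$, and put $s_i=\mu_i/D_i$. The matrix

$$W_{ih}=\mu_h\phi_{r_h}(\nu_i)/Z_{\nu_i}$$

has row sums one and diagonal entries $s_i$. Write $u_i=u(\nu_i)$ and $v_i=v(r_i)$. By (5), $W_{ih}W_{hi}=s_is_h\kappa_{ih}^2$, where $\kappa_{ih}>0$ and

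$$\kappa_{ih}^2=\frac{(u_i+v_i)(u_h+v_h)}{(u_i+v_h)(u_h+v_i)}.$$

The inequality of arithmetic and geometric means gives

$$\Gamma(\mu)=\sum_{i,h}\frac{s_iW_{ih}+s_hW_{hi}}2\ge\sum_{i,h}s_is_h\kappa_{ih}.\tag{6}$$

Let $g_i=\sqrt{u_iv_i}$. The same inequality yields

$$\kappa_{ih}^{-2}=1+\frac{u_iv_i+u_hv_h-u_iv_h-u_hv_i}{(u_i+v_i)(u_h+v_h)}\le1+\frac{(g_i-g_h)^2}{4g_ig_h}=\frac{(g_i+g_h)^2}{4g_ig_h}.$$

Put $K(t)=1/\cosh(t/2)$, $\ell=\ln Q$ and $t_i=\ln g_i\in[0,\ell]$. We have shown that $\kappa_{ih}\ge K(t_i-t_h)$.

**Step 3: an energy bound.** For finite signed measures on $[0,\ell]$, let

$$\langle\xi,\eta\rangle=\iint K(t-t')\,d\xi(t)\,d\eta(t').$$

This form is positive semidefinite, because

$$K(\ln g-\ln g')=\frac{2\sqrt{gg'}}{g+g'}=2\int_0^\infty\big(\sqrt g\,e^{-gz}\big)\big(\sqrt{g'}\,e^{-g'z}\big)\,dz.$$

Let $\xi$ place mass $s_i$ at $t_i$. By Step 2, $\langle\xi,\xi\rangle\le\Gamma(\mu)$.

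Let $\eta$ have density $1/(2\pi)$ on $[0,\ell]$ and an additional mass $1/2$ at each endpoint. Differentiation shows that $\int_t^\infty K=2\arcsin K(t)$ for $t\ge0$. In particular $\int_{\mathbb R}K=2\pi$. Therefore, for $t\in[0,\ell]$,

$$\int K(t-t')\,d\eta(t')=1+f(t)+f(\ell-t),\qquad f=\frac K2-\frac{\arcsin K}\pi.$$

Since $z\le\arcsin z\le\pi z/2$ on $[0,1]$, we have $0\le f\le\gamma K$ with $\gamma=\frac12-\frac1\pi$. Hence $\langle\xi,\eta\rangle\ge\Gamma(\mu)$. The Cauchy–Schwarz inequality now gives $\Gamma(\mu)^2\le\Gamma(\mu)\langle\eta,\eta\rangle$, so

$$\Gamma(\mu)\le\langle\eta,\eta\rangle=1+\frac\ell{2\pi}+2\int f\,d\eta.$$

Finally, $f(0)=0$ implies

$$\int f\,d\eta\le\gamma\Big(\frac{K(\ell)}2+\frac1{2\pi}\int_0^\ell K\Big)=\gamma\Big(\frac12+f(\ell)\Big)\le\gamma\Big(\frac12+\gamma\Big).$$

The claim follows from $\ell\le\ln(4\chi)$ and $1+\frac{\ln4}{2\pi}+\gamma+2\gamma^2<1.47$. ∎

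### Proof of Theorem 3

The upper bound follows from Lemmas 1 and 4 with $[r',r'']=[0,\infty]$ and $\chi=\Delta$.

An *$(m,n)$-block* has one source, $m$ relays and $n$ viewers. Arcs lead from the source to every relay and from every relay to every viewer. We apply (2) to the unscaled patronage $\sigma_r/(1+r)$, with $d\mu=dr/(\pi\sqrt r)$ on $(0,\infty)$. For $\nu>0$,

$$\int_0^{R}\frac\nu{\nu+r}\,d\mu=\frac{2\sqrt\nu}\pi\arctan\sqrt{R/\nu}.\tag{7}$$

A node with $\nu$ impressions therefore contributes $\sqrt\nu$ to the denominator of (2).

**The first lower bound.** Set all probabilities to one and let $N$ be large. For each $m=1,\dots,\Delta$, take $k$ disjoint $(m,\lceil N/\sqrt m\,\rceil)$-blocks. A seed set meets at most $k$ blocks. Each of them contributes at most $\lceil N/\sqrt m\,\rceil\sqrt m+m\le N+2\Delta$ to the denominator.

Seeding the $k$ sources with parameter $m$ gives patronage at least $kN\sqrt m/(m+r)$. Use this bound for $\sqrt{(m-1)m}\le r\le\sqrt{m(m+1)}$, and extend the last interval to infinity. Put $z_m=\frac14\ln(1+1/m)$. By (7), the numerator of (2) is at least $kN$ times

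$$1+\frac2\pi\sum_{m=1}^{\Delta-1}\big(\arctan e^{z_m}-\arctan e^{-z_m}\big).$$

The $m$-th summand equals $\int_0^{z_m}dz/\cosh z\ge z_m-z_m^3/6$. Moreover, $\sum z_m=\frac14\ln\Delta$ and $\sum z_m^3\le\frac1{64}\sum m^{-3}<0.02$. The displayed expression thus exceeds $\frac{\ln\Delta}{2\pi}+0.997$. Taking $N$ large proves the bound.

**Uniform probabilities.** Put $\lambda_m=mpq$. For each $m\le\Delta$ with $\lambda_m\ge1$, take $k$ disjoint $(m,\lceil N/\sqrt{\lambda_m}\,\rceil)$-blocks. If a block contains $s\ge1$ seeds, each of its viewers receives at most $s\lambda_m$ impressions in expectation. By concavity of the square root, the block contributes at most $s(N+2\Delta)$. The denominator is again at most $k(N+2\Delta)$.

For $1\le r\le pq\Delta$, choose $m=\lceil r/(pq)\rceil$, so that $r\le\lambda_m\le r+1$. Seed the $k$ sources with this parameter. The impressions of each of their viewers are binomial with mean $\lambda_m$. By (4), the patronage is at least

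$$kN\frac{\sqrt{\lambda_m}}{\lambda_m+1+r}\ge kN\frac{\sqrt r}{2(r+1)}.$$

Integrating over $[1,pq\Delta]$ gives $\frac{kN}{2\pi}\ln\frac{pq\Delta+1}2$. The claim follows for large $N$. ∎

### Proof of Theorem 5

**Upper bound.** Let $N\ge3$ be the least integer with $N^{N-1}\ge\Delta$. Then $N=(1+o(1))\ln\Delta/\ln\ln\Delta$. Write $\sigma^{(\rho)}=\sigma_{\rho-1}$ for $\rho\in[1,\infty]$. This function is non-decreasing in $\rho$.

Let $S_i$ be optimal for $\rho=N^i$, $1\le i<N$, and let $S_N$ be optimal for $\rho=\infty$. Pad their union with dummy nodes to size $Nk$. Let $S$ be a uniformly random $k$-subset of it, with the dummies discarded.

Fix $i$, a scenario, and a node $j\notin S_i$ with $\nu\ge1$ live arcs from $S_i$. As there is no forwarding, $\nu=\nu_j(S_i)$. The event $j\notin S$ has probability at least $1-1/N$. Given this event, each of the $\nu$ tails lies in $S$ with probability at least $1/N$. Given also that one tail lies in $S$, any other does so with probability at most $(k-1)/(Nk-2)\le1/N$.

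Apply (4) with $z=(\nu-1)/N$ to the number of these tails in $S$. Summing over $j$ and averaging over scenarios gives

$$\mathbb E\,\sigma^{(\rho)}(S)\ge\frac{N-1}{N^2}\,\sigma^{(N\rho)}(S_i).$$

If $\rho\le N^{N-1}$, choose $1\le i<N$ with $\rho\le N^i\le N\rho$. Then $\sigma^{(N\rho)}(S_i)$ is at least the optimum for $\rho$. Otherwise $N\rho\ge N\Delta$, and so $\sigma^{(N\rho)}(S_N)\ge\frac N{N+1}\sigma^*_\infty$. In both cases the loss is at most $N(N+1)/(N-1)\le N+3$.

**Lower bound.** For a large integer $N$, put $\beta=\lceil\ln N\rceil$, $B=N\beta^3+\beta$ and $k=B^N$. The graph has $N$ parts. Part $h$ has $k$ sources, divided into groups of size $B^h$. Each group has $\beta^h$ viewers of its own, and each source has an arc with $p^{\rm v}=1$ to every viewer of its group. Indegrees are at most $B^N$.

Scale the objective so that a node contributes $r\nu/(\nu+r)\le\min\{\nu,r\}$. Let $\mu$ give weight $1/(k\beta^i)$ to the resistance $\beta B^i$, for $i=1,\dots,N$. Seeding all sources of part $i$ shows that the numerator of (2) is at least $N\beta/(\beta+1)$.

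Suppose that a seed set contains $ky_h$ sources of part $h$, so that $\sum_hy_h\le1$. At resistance $\beta B^i$, part $h$ contributes at most $k\beta^h\min\{y_h,\beta B^{i-h}\}$. The denominator is therefore at most

$$\sum_i\sum_{h\le i}\beta^{h-i}y_h+\sum_i\sum_{h>i}\beta\Big(\frac\beta B\Big)^{h-i}\le\frac\beta{\beta-1}+\frac{N\beta^2}{B-\beta}=\frac\beta{\beta-1}+\frac1\beta.$$

The price is at least $(1-o(1))N$. The largest $N$ with $B^N\le\Delta$ is $(1+o(1))\ln\Delta/\ln\ln\Delta$. ∎

### Proof of Lemma 7

Assume $\alpha\ge2$. Let $H$ be the convex hull of the $\theta_i$, regarded as a convex body in its affine hull. Translate it so that its center of mass is the origin. Apply the theorem of [13] with $\epsilon=d/(3L)$. Its bound increases with the dimension, so $\Pi$ has at most $C_0^d(3L/d)^{(d-1)/2}$ vertices.

As $0\in H$, we have $y_i^\top\theta_i\le L$. As $(1-\epsilon)\theta_i\in\Pi$, some vertex $z_i$ of $\Pi$ satisfies $y_i^\top(\theta_i-z_i)\le\epsilon L=d/3$. In any representation of $z_i$ as a convex combination of the $\theta_h$, the coefficient of $\theta_i$ is therefore at least $2/3$. Hence $z_1,\dots,z_\alpha$ are distinct. ∎

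### Proof of Theorem 6

**Upper bound.** Fix a prior. Let type $t_i$ attain $D_i$, and let $y_i$ be the attribute vector of its node. The ratio $\Lambda(z+s)/\Lambda(z)$ always lies between $1$ and $e^s$. Hence

$$D_i=\sum_h\mu_h\frac{\psi_{t_i}(\theta_h)}{\psi_{t_i}(\theta_i)}\in[e^{-L},e^L].$$

Define a directed graph on the indices, with loops, by $i\to h$ if $y_i^\top(\theta_i-\theta_h)\le d$. For such $h$ the ratio in the sum is at least $e^{-d}$. The out-neighbors of $i$ thus have total weight at most $e^dD_i$.

For an integer $m$, let $I_m=\{i:e^m\le D_i<e^{m+1}\}$. At most $2L+2$ of these classes are non-empty.

In every non-empty induced subgraph, some index has in-neighbors of total weight at most that of its out-neighbors. Indeed, the two weights have the same $\mu$-average. Starting from the subgraph on $I_m$, repeatedly select such an index and delete it together with its remaining in- and out-neighbors. Each round deletes weight at most $2e^{d+m+1}$.

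No two selected indices are joined by an arc, so Lemma 7 bounds the number of rounds. It follows that

$$\sum_{i\in I_m}\frac{\mu_i}{D_i}\le e^{-m}\sum_{i\in I_m}\mu_i\le2e^{d+1}C_0^d(3L/d)^{(d-1)/2}.$$

Sum over the classes and use $2L+2\le4d\cdot(L/d)$. This gives $\Gamma(\mu)\le(CL/d)^{(d+1)/2}$ for an absolute constant $C$, and Lemma 1 applies.

**Lower bound.** The price is at least one, so by taking $c\le1/8$ we may assume $L\ge8$. Let $\mathcal R$ be the set of integers in $[L/4,L/2]$. Then $|\mathcal R|\ge L/8$.

Put $\delta=\sqrt{d/L}$. A maximal $\delta$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $\delta^{-(d-1)}$ points, by comparing volumes. Lifting it to the upper hemisphere gives a $\delta$-separated set $\mathcal U$ of unit vectors in $\mathbb R^d$. For $d=1$, take $\mathcal U=\{1\}$.

Let $\Theta=\{Ru:R\in\mathcal R,\ u\in\mathcal U\}$. For each pair $(R,u)$, take $k$ out-stars with $\lceil e^{R/2}\rceil$ leaves each. Their leaves have $x_j=u$ and $a_j=-R$. Their centers have $x_j=0$ and $a_j=0$. All arcs have viewing probability $p>0$, and forwarding is irrelevant. This instance has range $L$.

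Let $\mu$ give weight $e^{-R/2}/(kp)$ to the point $Ru$. Seeding the $k$ centers of the pair $(R,u)$ shows that this point contributes at least $\Lambda(0)=1/2$ to the numerator of (2).

Only seeded centers add value. A center of the pair $(R,u)$ contributes at most

$$\frac2k\sum_{u'\in\mathcal U}\sum_{R'\in\mathcal R}e^{(R-R')/2}\min\{1,e^{R'u^\top u'-R}\}\tag{8}$$

to the denominator. Put $s=R'-R$ and $z=L\|u-u'\|^2/8$. Then

$$R'u^\top u'-R=s-R'\|u-u'\|^2/2\le s-z.$$

The summand in (8) is thus at most $e^{-s/2}\min\{1,e^{s-z}\}=e^{-z/2}e^{-|s-z|/2}$. Its sum over all integers $s$ is at most $6e^{-z/2}$.

By comparing volumes, at most $(2m+3)^d$ vectors $u'$ satisfy $m\delta\le\|u-u'\|<(m+1)\delta$. Consequently,

$$\sum_{u'}e^{-z/2}\le\sum_{m\ge0}\big((2m+3)e^{-m^2/16}\big)^d\le C_1^d,\qquad C_1=\sum_{m\ge0}(2m+3)e^{-m^2/16}.$$

The denominator of (2) is at most $12C_1^d$, so the price is at least

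$$\frac{|\mathcal R||\mathcal U|}{24C_1^d}\ge\frac{(L/d)^{(d+1)/2}}{192\,C_1^d}.$$

This has the claimed form. ∎

### Proof of Theorem 8

Let $M$ be a sufficiently large integer of order $1/\varepsilon$.

**A monotone surrogate.** Put

$$h_{j,r}(S)=\mathbb E\,\phi_r(\nu_j(S\setminus\{j\})),\qquad\bar\sigma_r=\sum_{j\in V}h_{j,r}.$$

In each scenario, $\nu_j$ is a coverage function, and $\phi_r$ is concave and non-decreasing on the non-negative integers. Thus $h_{j,r}$ is monotone and submodular, with $h_{j,r}(\emptyset)=0$. Moreover, $\bar\sigma_r\ge\sigma_r$, and $\bar\sigma_r$ has the form (3) with the same types as $\sigma_r$.

To estimate $\bar\sigma_r(S)$, we condition on a non-trivial cascade, as in Nguyen et al. [15]. The random sum is zero unless some arc with tail in $S$ is live, and in that case it lies in $[1,|A|]$. The probability of this event is explicit. One samples conditionally on it by first drawing the first live arc in a fixed order.

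By Hoeffding's inequality, polynomially many samples give relative error $1/(kM^2)$ for all evaluations below, with total failure probability at most $1/M$. Failures cost a factor $1-1/M$, so we assume that none occurs.

**Small sets on a grid.** The function $\tau(r)=\ln\phi_r(\Delta)$ increases from $0$ to $\ln\Delta$. Choose a grid of $O(M\ln\Delta)$ resistances, including $0$ and $\infty$, whose consecutive $\tau$-values differ by at most $1/M$. By (1), considering only grid points costs a factor $e^{1/M}$.

For each grid point $r$ we compute a set $Y_r$ as follows.

- If $k\le M^2$, put $m=1$ and maximize the estimate of $\bar\sigma_r$ by enumeration.
- Otherwise put $m=M$ and run $k'=\lfloor k/M\rfloor$ greedy steps on the estimates of $\bar\sigma_r$.

By [14], $k'$ exact greedy steps reach a fraction $1-e^{-k'/k}$ of the optimum for budget $k$. The estimation errors reduce this fraction by $O(M^{-2})$ in total, and $k'/k\ge1/M-1/M^2$. In both cases,

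$$|Y_r|\le k/m,\qquad\bar\sigma_r(Y_r)\ge(1-O(1/M))\,\sigma_r^*/m.$$

**Combining the sets.** Split the grid into at most $mM$ consecutive groups, each of $\tau$-length at most $\ln\Delta/(mM)$. Apply Lemmas 1 and 4 to $\bar\sigma$ and the family $\{Y_r\}$. For each group, they give a lottery $Y$ over this family such that

$$\mathbb E\,\bar\sigma_r(Y)\ge\bar\sigma_r(Y_r)/C'\quad\text{for all $r$ in the group},\qquad C'=\frac{\ln\Delta}{2\pi mM}+1.47.$$

A linear program on the estimated values finds such a lottery up to a factor $1+O(1/M)$.

Draw one set for each group and let $U$ be their union. Then $|U|\le Mk$. Pad $U$ with isolated dummy nodes to size $Mk$, and output a uniformly random $k$-subset $S$, with the dummies discarded.

Fix $U$ and a node $j$. With probability at least $1-1/M$ we have $j\notin S$. Given this event, $S$ is a uniformly random $k$-subset of $U\setminus\{j\}$. The expected marginal gains of a submodular function along a random order are non-increasing, so the conditional expectation of $h_{j,r}(S)$ is at least $h_{j,r}(U)/M$. Summing over $j$ and using the monotonicity of $\bar\sigma_r$, we obtain for every grid point

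$$\mathbb E\,\sigma_r(S)\ge\frac{1-1/M}M\,\mathbb E\,\bar\sigma_r(U)\ge\frac{1-O(1/M)}{mMC'}\,\sigma_r^*.$$

Since $mMC'\le\frac{\ln\Delta}{2\pi}+1.47M^2$, the theorem follows. ∎
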